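# A Complementary Reduced Program for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate linear program (ALP) of a Markov decision process has only $k$ variables, but it has one constraint for every state-action pair. Existing guarantees for discarding constraints need either samples from an optimal policy or features with a special geometry. We show that neither is necessary when the number $d$ of actions is fixed.

Suppose that arbitrary features approximate the optimal value function to within $\epsilon$, and let $\alpha$ be the discount factor. By simulating greedy policies, we select $\tilde O(k^d)$ states. Their constraints determine a value function and a policy whose prediction and control errors are both at most $\mathrm{poly}(k)\,\epsilon/(1-\alpha)$, plus any prescribed tolerance. The best earlier guarantee for arbitrary features scales as $\epsilon^{1/d}$, and the ALP with all its constraints can lose order $\epsilon/(1-\alpha)^2$.

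The method extends to simulators and to the average reward criterion. For the latter we show that the exponent $d$ and a polynomial factor in $k$ are unavoidable. Our bounds concern constraints and samples. The program to be solved is not convex.

## I. Introduction

When a Markov decision process (MDP) has too many states for exact solution, its optimal value function $J^*$ is commonly replaced by a combination $\Phi r$ of $k$ basis functions. Two errors then matter. The *prediction error* is the distance from $\Phi r$ to $J^*$, and the *control error* is the reward lost by the resulting policy. Lakshminarayanan and Bhatnagar [1] call a method *complete* if it bounds both.

The ALP [2, 3] chooses $r$ by linear programming, but its constraints are as numerous as the state-action pairs. The generalized reduced linear program (GRLP) of [1] was proposed as a complete method that has few constraints and does not need an optimal policy. Its bounds contain a term that measures the cost of the reduction, and no way of keeping this term small for general features is given.

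We obtain a complete method without such a term. For a fixed number of actions, its main properties are as follows.

1) It retains $\tilde O(k^d)$ states, where $\tilde O$ hides logarithmic factors. Nothing is assumed about the geometry of the features, and only policies computed by the method are simulated.
2) Both errors are linear in the best approximation error and linear in the horizon. The bounds hold in the Lyapunov-weighted norm of [1, 3].
3) When only a simulator is available, the exponents of the horizon and the accuracy in the sample size do not depend on $d$.
4) Under the average reward criterion, it runs along a single trajectory and needs no mixing assumption.

The new step is a reflection. We find the most optimistic parameter consistent with the retained states, and reflect the centroid of the consistent parameters through it.

## II. Markov Decision Processes

The states are $S=\{1,\dots,n\}$, the actions are $A=\{1,\dots,d\}$, and $\alpha\in(0,1)$. Action $a$ has reward vector $g_a$ and transition matrix $P_a$. For a stationary, possibly randomized, policy $u$, we write $g_u$, $P_u$ and $J_u$ for its rewards, transition matrix and value function. The Bellman operators are
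$$T_uJ=g_u+\alpha P_uJ,\qquad TJ=\max_{a}\,(g_a+\alpha P_aJ).$$
A policy $u$ is *greedy* for $J$ if $T_uJ=TJ$.

We use the following standard facts. First, $J^*=TJ^*$ and $J^*\ge J_u$. Second, $J\ge TJ$ implies $J\ge J^*$. Third,
$$J-J_u=(I-\alpha P_u)^{-1}(J-T_uJ),\tag{1}$$
where the inverse has nonnegative entries.

## III. Approximate Linear Programming

Let $\Phi$ be an $n\times k$ matrix with rows $\phi(s)^\top$, and let $c$ be a probability distribution on $S$. The ALP is
$$\min_{r}\ c^\top\Phi r\quad\text{s.t.}\quad \Phi r\ge T\Phi r .$$

**Assumption 1:** A positive function $\psi$ in the column span of $\Phi$ and a number $\beta<1$ are given, with $\alpha P_a\psi\le\beta\psi$ for all $a$.

If the constants lie in the span, one may take $\psi=\mathbf 1$ and $\beta=\alpha$. We write
$$\|J\|_{1,c}=\sum_s c(s)|J(s)|,\qquad \|J\|_{\infty,1/\psi}=\max_s\frac{|J(s)|}{\psi(s)},\qquad h=\frac{c^\top\psi}{1-\beta}.$$
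Thus $h=1/(1-\alpha)$ when $\psi=\mathbf 1$. Assumption 1 gives $(I-\alpha P_u)^{-1}\psi\le\psi/(1-\beta)$ for every $u$.

**Assumption 2:** The features are scaled so that $\|\phi(s)\|_1\le\psi(s)$, and a number $R>0$ is given with $|g_a|\le R\psi$ for all $a$.

As in [1, 4], parameters are sought in a bounded set, here $\chi=[-R,R]^k$. The approximation error is
$$\epsilon=\min_{r\in\chi}\|J^*-\Phi r\|_{\infty,1/\psi}.$$
The method does not need to know $\epsilon$. Enlarging $R$ will increase the sample size, but not the error bound.

**Lemma 1:** Let $r^*$ minimize $\|\Phi r-T\Phi r\|_{\infty,1/\psi}$ over $\chi$, and let $\epsilon_T$ be the minimum. Then $\epsilon_T\le\min(2\epsilon,R)$ and $c^\top\Phi r^*\ge c^\top J^*-\epsilon_Th$.

*Proof:* If $|J-J^*|\le\epsilon\psi$, then $|TJ-J^*|\le\beta\epsilon\psi$, so $\epsilon_T\le2\epsilon$. The choice $r=0$ gives $\epsilon_T\le R$. The function $J=\Phi r^*+\epsilon_T\psi/(1-\beta)$ satisfies
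$$TJ\le T\Phi r^*+\frac{\beta\epsilon_T}{1-\beta}\psi\le J .$$
Hence $J\ge J^*$, which gives the last claim. ∎

## IV. Constraint Sampling

De Farias and Van Roy [3] bound the prediction error of the ALP by $2\epsilon h$. Their control bound has a further horizon factor. It also requires $c$ to match the occupancy of the policy being computed, and choosing such weights is still under study [5].

The reduced linear program (RLP) of [4] keeps a random sample of the constraints. Its guarantee concerns prediction, and the sampling distribution is built from an optimal policy. For the GRLP, the prediction and control bounds stated in [1] are of order $(\epsilon+\eta)h$ and $(\epsilon+\eta)h^2$, where $\eta$ is the error due to constraint reduction.

Lakshminarayanan, Bhatnagar and Szepesvári [6] control the reduction error when all feature vectors lie in the cone generated by those of a few *core states*. They note that even for $\phi(s)=(1,s,s^2)$ every state must be a core state. Given core states, Shariff and Szepesvári [7] obtain an efficient planner with control error $O(\epsilon/(1-\alpha)^2)$. They formulate the general goal of a polynomial number of queries with a loss linear in $\epsilon$, and ask whether core states are necessary.

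The closest earlier work is TensorPlan, due to Weisz et al. [8]. It handles arbitrary features, and attains loss $\delta$ with $\mathrm{poly}((kh/\delta)^d,R)$ simulator calls. However, it needs $\epsilon$ to be at most of order $(\delta/\mathrm{poly}(k,h))^d$, so its guaranteed loss scales as $\epsilon^{1/d}$. Some restriction on $d$ is essential: with polynomially many actions, exponentially many queries can be needed even when $\epsilon=0$ [9]. A loss of order $\epsilon/(1-\alpha)$ can be obtained by minimizing the Bellman residual [10], but that program uses all $n$ states.

**Motivation.** These results leave two questions open for a fixed action set and arbitrary features.

- Can polynomially many constraints, found without an optimal policy, give errors proportional to $\epsilon$?
- Can the control error be proportional to the horizon, rather than to its square?

We answer both affirmatively.

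Several ingredients are borrowed. Multiplying the Bellman slacks of the $d$ actions and treating the product as a linear function of monomials is the idea of [8]. Optimism over a set of consistent parameters appears in [8, 11]. Centroid cuts and determinant potentials are classical in convex optimization. Our contribution is the reflection, which lets the inequalities of the ALP remove the $d$-th root from the product argument.

## V. Complementary Reduced Program

**Definition 2:** A *test* with bound $B$ is a tuple $\sigma=(\sigma_1,\dots,\sigma_d)$ of affine functions on $\mathbb R^k$ with $|\sigma_a|\le B$ on $\chi$. The test of a state $s$ consists of its normalized ALP slacks,
$$\sigma_{s,a}(r)=\frac{(\Phi r)(s)-g_a(s)-\alpha(P_a\Phi r)(s)}{\psi(s)}.$$

The test of a state has bound $B=3R$, and
$$\min_a\sigma_{s,a}(r)=\frac{(\Phi r-T\Phi r)(s)}{\psi(s)}.$$
To *read* a state is to obtain its test. Reading $s$ is enough to choose a greedy action at $s$.

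**Definition 3:** Fix a list $\mathcal I$ of tests, a tolerance $\xi\in(0,B]$ and an objective $b\in\mathbb R^k$. The *complementary reduced program* (CRP) is
$$\max_{r\in Z}\ b^\top r,\qquad Z=\Big\{r\in\chi:\ \big|\min_a\sigma_a(r)\big|\le\xi\ \text{ for all }\sigma\in\mathcal I\Big\}.\tag{2}$$

At each retained state, the CRP imposes the $d$ constraints of the RLP and requires one of them to be tight, all to within $\xi$. Throughout, we put
$$D=\binom{k+d}{d},\qquad C=12\,(8k)^{d-1}\sqrt D .\tag{3}$$
For fixed $d$, we have $D=O(k^d)$ and $C=O(k^{3d/2-1})$.

**Definition 4:** Suppose that $\operatorname{conv}Z$ has positive volume. Let $r^\circ$ solve (2), and let $\bar r$ be the centroid of $\operatorname{conv}Z$. The *reflected solution* is
$$r^+=2r^\circ-\bar r .$$
A test $\sigma$ is *violated* if $\min_a\sigma_a(r^+)>C\xi$.

**Remark 1:**

1) The point $r^+$ need not lie in $Z$, but it remains optimistic. Indeed, $b^\top\bar r\le b^\top r^\circ$, so
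$$b^\top r^+\ge b^\top r^\circ\ge b^\top r\qquad\text{for all } r\in Z.\tag{4}$$
2) We have $r^+\in3\chi$, so $|\sigma_{s,a}(r^+)|\le7R$ for all $s$ and $a$.
3) The purpose of the reflection can be seen as follows. At a consistent parameter, the product of the slacks may be of order $\xi B^{d-1}$. At a parameter whose slacks all equal $x$, it is $x^d$. The product separates the two only if $x$ exceeds roughly $\xi^{1/d}B^{1-1/d}$. A violation at $r^+$ says more than a violation at $r^\circ$. Either an ALP inequality cuts away much of $\operatorname{conv}Z$, or each slack at $r^\circ$ is comparable to its own maximum over $Z$. In the second case the factor $B^{d-1}$ cancels.

## VI. Counting the Constraints

We use Grünbaum's theorem [12]: a closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma 5:** Let $K\subset\mathbb R^k$ be a convex body with centroid $\bar r$. Let $\ell$ be affine, with $w=\max_K\ell>0$ and $\ell(\bar r)\le w/(4k)$. Then
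$$\operatorname{vol}(K\cap\{\ell\ge0\})\le e^{-1/6}\operatorname{vol}K.$$

*Proof:* The function $\ell$ is not constant. Let $y$ maximize it over $K$, and put $\theta=1-1/(4k)$. The map $x\mapsto\theta x+(1-\theta)y$ sends $K\cap\{\ell\ge0\}$ into
$$K\cap\{\ell\ge w/(4k)\}\subseteq K\cap\{\ell\ge\ell(\bar r)\}.$$
It multiplies volumes by $\theta^k\ge3/4$. By Grünbaum's theorem, the volume ratio in the statement is at most $\frac43(1-1/e)<e^{-1/6}$. ∎

For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients in the variables $r/R$. This norm is submultiplicative. For affine $q$ it equals $\max_\chi|q|$.

**Lemma 6:** Let $\sigma$ be a violated test, and let $Z'$ be the feasible set after $\sigma$ is appended to $\mathcal I$. At least one of the following holds.

(a) $\operatorname{vol}(\operatorname{conv}Z')\le e^{-1/6}\operatorname{vol}(\operatorname{conv}Z)$.

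(b) There is a polynomial $q$ of degree at most $d$ with $\|q\|\le(B/\xi)^d$, $q(r^\circ)=3\sqrt D$, and $0\le q\le1$ on $Z'$.

*Proof:* Put $\ell_a=\sigma_a+\xi$ and $w_a=\max_Z\ell_a$. Since $\sigma$ is violated, $\ell_a(r^+)>C\xi$ for all $a$. Every $r\in Z'$ satisfies
$$0\le\ell_a(r)\le w_a\ \text{ for all }a,\qquad \ell_a(r)\le2\xi\ \text{ for some }a.\tag{5}$$

If some $w_a\le0$, then $Z'$ lies in the zero set of the nonzero affine function $\ell_a$, so (a) holds. If some $a$ has $w_a>0$ and $\ell_a(\bar r)\le w_a/(4k)$, then (a) follows from Lemma 5, because $\operatorname{conv}Z'\subseteq\operatorname{conv}Z\cap\{\ell_a\ge0\}$.

In the remaining case, $\ell_a(\bar r)>w_a/(4k)>0$ for every $a$. The point $r^\circ$ is the midpoint of $r^+$ and $\bar r$, so
$$\ell_a(r^\circ)=\frac{\ell_a(r^+)+\ell_a(\bar r)}2>\frac{C\xi}2+\frac{w_a}{8k}.\tag{6}$$
Define
$$q(r)=3\sqrt D\,\prod_{a=1}^d\frac{\ell_a(r)}{\ell_a(r^\circ)} .$$
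Then $q(r^\circ)=3\sqrt D$. By (5) and (6), at any point of $Z'$ all the factors lie in $[0,8k]$, and one of them is at most $4/C$. Hence, on $Z'$,
$$0\le q\le\frac{12\sqrt D\,(8k)^{d-1}}{C}=1 .$$
Finally, $\|\ell_a\|\le B+\xi\le2B$, so (6) gives
$$\|q\|\le3\sqrt D\,(4/C)^d(B/\xi)^d\le(B/\xi)^d.\qquad ∎$$

**Lemma 7:** Let $G\ge1$ and $r_1,\dots,r_m\in\chi$. Let $q_1,\dots,q_m$ be polynomials of degree at most $d$ with $\|q_j\|\le G$, $q_j(r_j)=3\sqrt D$, and $|q_i(r_j)|\le1$ for $i<j$. Then $m\le2D\ln G$.

*Proof:* Let $v_j\in\mathbb R^D$ list the monomials of degree at most $d$ evaluated at $r_j/R$, so that $\|v_j\|_2^2\le D$. Identify $q_i$ with its coefficient vector. Then $q_i(r_j)=q_i^\top v_j$ and $\|q_i\|_2\le G$. Define positive definite matrices
$$\Lambda_0=\frac1DI,\qquad\Lambda_j=\Big(1-\frac1D\Big)\Lambda_{j-1}+\frac1Dq_jq_j^\top .$$
Induction on $i$ gives $v_j^\top\Lambda_iv_j\le1$ for $i<j$. By the Cauchy–Schwarz inequality,
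$$9D=(q_j^\top v_j)^2\le q_j^\top\Lambda_{j-1}^{-1}q_j .$$
Therefore
$$\frac{\det\Lambda_j}{\det\Lambda_{j-1}}=\Big(1-\frac1D\Big)^D\Big(1+\frac{q_j^\top\Lambda_{j-1}^{-1}q_j}{D-1}\Big)\ge9\Big(1-\frac1D\Big)^{D-1}\ge\frac9e>e .$$
Induction also gives $\operatorname{tr}\Lambda_m\le G^2$. By the arithmetic-geometric mean inequality,
$$e^mD^{-D}\le\det\Lambda_m\le(G^2/D)^D,$$
which proves the claim. ∎

**Main Result 1: Number of retained constraints**

**Theorem 8:** Start from the empty list, and repeatedly append a test that is violated by the current reflected solution. Suppose that some $r^*\in\chi$ satisfies $|\min_a\sigma_a(r^*)|\le\xi/2$ for every appended test. Then $r^*\in Z$ and $\operatorname{conv}Z$ has positive volume throughout, and the number of appended tests is at most
$$8\,d\,D\,\ln(4B/\xi).$$

*Proof:* Put $\theta=\xi/(4B)$. On the set $r^*+\theta(\chi-r^*)\subseteq\chi$, each $\sigma_a$ differs from $\sigma_a(r^*)$ by at most $2B\theta=\xi/2$. This set therefore always lies in $Z$, and
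$$\operatorname{vol}(\operatorname{conv}Z)\ge\theta^k\operatorname{vol}\chi .$$
Since $Z$ only shrinks, case (a) of Lemma 6 occurs at most $6k\ln(4B/\xi)$ times.

Now list the rounds in which case (b) occurs, with their points $r^\circ$ and polynomials $q$. Each of these points lies in the set $Z'$ of every earlier round. Lemma 7 with $G=(B/\xi)^d$ shows that there are at most $2dD\ln(B/\xi)$ such rounds. Adding the two counts and using $k\le D$ gives the result. ∎

Theorem 8 is deterministic, and it does not depend on how the violated tests are found.

## VII. Error Bounds

For a policy $u$, define the distribution
$$\mu_{u,\psi}(s)\ \propto\ \big(c^\top(I-\alpha P_u)^{-1}\big)(s)\,\psi(s).$$
Its normalizing constant is at most $h$. The analysis of the RLP in [4] requires samples from this distribution for an *optimal* policy. We require them only for policies that we have computed.

**Assumption 3:** States can be read, and $\mu_{u,\psi}$ can be sampled for any given greedy policy $u$.

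For $\psi=\mathbf 1$, sampling is ordinary simulation: start from $c$, follow $u$, and stop before each transition with probability $1-\alpha$. For bounded $\psi$, one adds a rejection step.

Fix a tolerance $\delta\in(0,Rh]$ and a failure probability $\zeta\in(0,1)$. Set
$$L=\Big\lceil\log_2\frac{24CRh}{\delta}\Big\rceil,\quad M=6dD(L+2),\quad p=\frac{\delta}{28Rh},\quad N=\Big\lceil\frac1p\ln\frac{(L+1)(M+1)}{\zeta}\Big\rceil .$$
Let $\xi_j=3R\,2^{-j}$ for $j=0,\dots,L$. Note that $\xi_L\le\delta/(8Ch)$.

**Algorithm.** Take $b=\Phi^\top c$. For each $\xi\in\{\xi_0,\dots,\xi_L\}$, do the following.

1) Let $\mathcal I$ be empty.
2) If $|\mathcal I|>M$ or $\operatorname{conv}Z$ has zero volume, abandon this $\xi$. Otherwise compute $r^+$, and let $u$ be greedy for $\Phi r^+$.
3) Draw $N$ independent states from $\mu_{u,\psi}$. If one of their tests is violated, append one such test to $\mathcal I$ and return to step 2.
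4) Otherwise record the pair $(J,u)$, where $J=\Phi r^+-C\xi\,\psi/(1-\beta)$.

Return the recorded pair $(\hat J,\hat u)$ with the largest value of $c^\top J$. By Assumption 1, $\hat J$ lies in the span of $\Phi$.

**Lemma 9:** Some pair is recorded, and $c^\top(J^*-\hat J)\le9C\epsilon h+\delta/4$.

*Proof:* Let $\xi$ be the smallest $\xi_j$ that is at least $2\epsilon_T$. It exists by Lemma 1. Either $\xi=\xi_L$ or $\xi<4\epsilon_T$, so $\xi\le8\epsilon+\xi_L$.

Theorem 8 applies with the point $r^*$ of Lemma 1. Since $8dD\ln(4B/\xi)\le8dD(L+2)\ln2\le M$, this run is not abandoned, and it records a pair $(J,u)$. By (4) and Lemma 1,
$$c^\top\hat J\ge c^\top J\ge c^\top\Phi r^*-C\xi h\ge c^\top J^*-\big(C+\tfrac12\big)\xi h .$$
Since $C\ge12$, we have $(C+\frac12)(8\epsilon+\xi_L)h\le9C\epsilon h+\delta/4$. ∎

**Lemma 10:** With probability at least $1-\zeta$, every recorded pair satisfies $c^\top(J-J_u)_+\le\delta/4$.

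*Proof:* In a given execution of step 3, let $V$ be the set of states whose tests are violated. If $\mu_{u,\psi}(V)>p$, the conditional probability that all $N$ samples miss $V$ is at most $e^{-pN}$. Step 3 is executed at most $(L+1)(M+1)$ times. So, with probability at least $1-\zeta$, every recorded pair has $\mu_{u,\psi}(V)\le p$.

For such a pair, greediness and Remark 1 give
$$\Phi r^+-T_u\Phi r^+\le C\xi\psi+7R\,\psi\mathbf 1_V .$$
By (1) and the definition of $J$,
$$J-J_u\le7R\,(I-\alpha P_u)^{-1}(\psi\mathbf 1_V).$$
The right side is nonnegative, and its average under $c$ is at most $7Rh\,\mu_{u,\psi}(V)\le\delta/4$. ∎

**Main Result 2: Prediction and control error bounds**

**Theorem 11:** Under Assumptions 1–3, with probability at least $1-\zeta$,
$$\max\Big\{\|J^*-\hat J\|_{1,c},\ \|J^*-J_{\hat u}\|_{1,c}\Big\}\ \le\ 9C\,\frac{c^\top\psi}{1-\beta}\,\min_{r\in\chi}\|J^*-\Phi r\|_{\infty,1/\psi}+\delta .\tag{7}$$
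Every program solved uses the constraints of at most $M$ states, and at most $(L+1)(M+1)N$ states are sampled. For fixed $d$, these numbers are $O(k^d\log(2kRh/\delta))$ and $\tilde O(k^dRh/\delta)$. Neither depends on $n$.

*Proof:* Since $J_{\hat u}\le J^*$,
$$\begin{aligned}\|J^*-J_{\hat u}\|_{1,c}&\le c^\top(J^*-\hat J)+c^\top(\hat J-J_{\hat u})_+,\\ \|J^*-\hat J\|_{1,c}&=c^\top(J^*-\hat J)+2c^\top(\hat J-J^*)_+\le c^\top(J^*-\hat J)+2c^\top(\hat J-J_{\hat u})_+ .\end{aligned}\tag{8}$$
Lemmas 9 and 10 now give (7). The counts follow from the description of the algorithm. ∎

## VIII. Discussion

### A. On Error Terms

The bound (7) has no term for constraint reduction and no distribution mismatch coefficient. The vector $c$ is simply the distribution under which performance is measured, so it needs no tuning. Two small examples, adapted from [13, 14], show the role of the horizon. In both, $\psi=\mathbf 1$.

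*The full ALP can lose a second horizon factor.* Take three states, with the indicators of $\{1\}$ and $\{2,3\}$ as features.

- At state 1, one may stay with reward $0$, or move to state 2 with reward $-\alpha\epsilon h$.
- State 2 leads to state 1 with reward $0$.
- State 3 leads to state 2 with reward $2\epsilon$.

Then $J^*=(0,0,2\epsilon)$, and the approximation error is $\epsilon$. The ALP constraints are
$$r_1\ge0,\qquad r_1\ge\alpha r_2-\alpha\epsilon h,\qquad r_2\ge\alpha r_1,\qquad r_2\ge2\epsilon h.$$
Their least solution is $(\alpha\epsilon h,2\epsilon h)$, which is the unique optimum for every positive $c$. Its greedy policy always moves from state 1, and loses at least $\alpha^3\epsilon h^2/2$ from every state. Here $k=d=2$, so (7) is $O(\epsilon h)+\delta$.

*One horizon factor is necessary for greedy policies.* Take two states and only the constant feature. At state 1, one may stay with reward $0$, or move to state 2 with reward $\alpha\epsilon$. State 2 leads back with reward $-2\epsilon$. Then $J^*=(0,-2\epsilon)$, and the approximation error is $\epsilon$. Every policy that is greedy for a constant moves, and loses $\alpha\epsilon/(1-\alpha^2)\ge\alpha\epsilon h/2$ from state 1.

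### B. Reinforcement Learning

Suppose that states cannot be read exactly. Instead, features are observed, and a simulator called at $(s,a)$ returns a next state and a reward in $[-R,R]$ with mean $g_a(s)$. Let $\psi=\mathbf 1$.

An *empirical test* at $s$ replaces the expectations in $\sigma_{s,a}$ by averages over $N_0$ fresh calls for each action. It still has bound $3R$, and its slacks are at most $7R$ in absolute value on $3\chi$. We run the algorithm with empirical tests. The policy $u$ now forms a fresh empirical test at each visit, and picks an action with the smallest empirical slack at $r^+$. This is a stationary randomized policy.

**Corollary 1:** For a suitable $N_0$, the bound (7) holds with probability at least $1-2\zeta$. For fixed $d$, the expected number of simulator calls made by the algorithm is
$$\tilde O\Big(\frac{DC^2R^3}{(1-\alpha)^4\,\delta^3}\Big).$$

*Proof:* Put
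$$\gamma=\frac{\xi_L}4,\qquad p'=\min\Big\{\frac p4,\frac{\zeta}{(L+1)(M+1)N}\Big\},\qquad N_0=\Big\lceil\frac{32R^2}{\gamma^2}\ln\frac{2d}{p'}\Big\rceil .$$
For a fixed $r\in3\chi$, the sampled terms lie in $[-4R,4R]$. By Hoeffding's inequality, all $d$ empirical slacks at $r$ are within $\gamma$ of the true ones, except with probability $p'$.

With probability at least $1-\zeta$, this accuracy holds at $r^*$ for every test drawn in step 3. The proof of Lemma 9 then applies to the smallest $\xi_j\ge2(\epsilon_T+\gamma)$. This value exists, and it is again at most $8\epsilon+\xi_L$.

Let $f(s)$ be the probability that an empirical test at $s$ is violated. As in Lemma 10, with probability at least $1-\zeta$ every recorded pair has $\mu_{u,\mathbf 1}^\top f\le p$. If a test is accurate at $r^+$ and is not violated, the chosen action has true slack at most $C\xi+\gamma$. Hence
$$(\Phi r^+-T_u\Phi r^+)(s)\le C\xi+\gamma+7R\,(f(s)+p').$$
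By (1),
$$c^\top(J-J_u)_+\le h\gamma+7Rh(p+p')\le3\delta/8,$$
and (8) gives (7).

Each sampled state costs $hdN_0$ calls in expectation. Also $\gamma\ge\delta/(64Ch)$, so $N_0=\tilde O(C^2R^2h^2/\delta^2)$. Multiplying by the number of sampled states gives the count. ∎

For every fixed number of actions, Corollary 1 achieves the query and error bounds sought in [7] without core states.

### C. Average Reward

Now let $\|\phi(s)\|_1\le1$ and $|g_a|\le R$. Suppose that the optimality equation
$$\lambda^*\mathbf 1+v^*=\max_a\,(g_a+P_av^*)$$
has a solution with $\|v^*-\Phi r^*\|_\infty\le\epsilon$ for some $r^*\in\chi$. Then $\lambda^*$ is the optimal average reward, and $|\lambda^*|\le R$.

Use the variables $(\lambda,r)\in[-R,R]^{k+1}$, the objective $\lambda$, and the tests
$$\sigma_{s,a}(\lambda,r)=\lambda+(\Phi r)(s)-g_a(s)-(P_a\Phi r)(s).$$
These tests have bound $4R$. In this subsection, $C$ and $D$ are given by (3) with $k+1$ in place of $k$.

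The controller reads the current state and acts greedily for the current reflected solution. It then appends that state's test if the test is violated.

**Theorem 12:** Let $\xi>0$ satisfy $4\epsilon\le\xi\le4R$, and put $M'=8dD\ln(16R/\xi)$. From any initial state and for every $t$,
$$t\lambda^*-\mathbf E\sum_{i=0}^{t-1}g_{a_i}(s_i)\ \le\ C\xi\,t+16R\,(M'+1).$$

*Proof:* At every state, $|\min_a\sigma_{s,a}(\lambda^*,r^*)|\le2\epsilon\le\xi/2$. By Theorem 8, at most $M'$ tests are ever appended. Let $(\lambda_i,r_i)$ be the reflected solution used at time $i$. By (4), $\lambda_i\ge\lambda^*$. Since the action is greedy,
$$g_{a_i}(s_i)=\lambda_i+(\Phi r_i)(s_i)-(P_{a_i}\Phi r_i)(s_i)-\min_a\sigma_{s_i,a}(\lambda_i,r_i).$$
The minimum is at most $C\xi$, except at no more than $M'$ times, when it is at most $10R$.

In expectation, $(P_{a_i}\Phi r_i)(s_i)$ may be replaced by $(\Phi r_i)(s_{i+1})$. The resulting differences telescope over at most $M'+1$ intervals on which $r_i$ is constant. Each interval contributes at least $-6R$. Summing over $i$ gives the bound. ∎

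With $\xi=4\epsilon$, the long-run loss per step is at most $4C\epsilon$. When $\epsilon=0$, the choice $\xi=R/(Ct)$ makes the total loss logarithmic in $t$.

### D. On Constraint Reduction

Neither kind of dependence on $k$ in Theorem 12 can be removed. Part (a) below is a variant of the grid example of [8]. Part (b) adapts the nearly orthogonal features of Du et al. [15].

**Main Result 3: Lower bounds**

**Theorem 13:** Consider any randomized controller that runs for $t$ steps and reads at most $Q$ states, including those it visits. In each of the following cases there is an MDP as in Section VIII-C on which its expected total reward is at most $t\lambda^*/2$.

(a) Let $k=qd$ with $q\ge2$, let $q$ divide $t$, and let $Q\le\frac12(k/d)^d$. The MDP has $d$ actions, $R=d$, $\epsilon=0$ and $\lambda^*=d/k$.

(b) Let $k,\tau\ge2$, let $\tau$ divide $t$, and let $Q\le2^{\tau-2}$. The MDP has two actions, $R=2\tau$, $\epsilon=2\tau/\sqrt{k-1}$ and $\lambda^*=1/\tau$. The loss per step is thus at least $\epsilon\sqrt{k-1}/(4\tau^2)$.

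*Proof:* In both cases the features, the initial state and the deterministic transitions are fixed. The reward is $1$ at a hidden state $z$ and $0$ elsewhere.

(a) Let $S=\mathbb Z_q^d$, and let action $a$ add $1$ to coordinate $a$. Any state may be $z$. Put
$$v^*(s)=-\frac1q\sum_{a}\big((z_a-s_a)\bmod q\big).$$
Incrementing a coordinate on which $s$ and $z$ differ raises $v^*$ by $1/q$. Incrementing any other coordinate lowers it by $(q-1)/q$. So the optimality equation holds with $\lambda^*=1/q$. The $qd$ features $\mathbf 1\{s_a=j\}/d$ represent $v^*$ exactly, with coefficients in $[-d,d]$. The sum of the coordinates increases by $1$ modulo $q$ at each step, so visits to $z$ are at least $q$ steps apart.

(b) Let $S$ be a complete binary tree with levels $0,\dots,\tau-1$. Actions choose a child, every leaf leads to the root, and $z$ is a leaf. The optimality equation holds with $\lambda^*=1/\tau$ and
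$$v^*(s)=\mathbf 1\{s\text{ is on the path to }z\}+\operatorname{level}(s)/\tau .$$
Give each node an independent uniform vector $x_s\in\{-1,1\}^{k-1}$, and set
$$\phi(s)=\Big(\frac{\operatorname{level}(s)}{2\tau},\ \frac{x_s}{2(k-1)}\Big),\qquad r^*=\Big(2,\ 2\sum_{s'\text{ on the path}}x_{s'}\Big).$$
Then $(k-1)(\Phi r^*-v^*)(s)$ is a sum of at most $\tau(k-1)$ independent signs. By Hoeffding's inequality, the error at $s$ exceeds $\epsilon$ in absolute value with probability at most $2e^{-2\tau}$. There are fewer than $2^{2\tau-1}$ pairs $(s,z)$, and $4^\tau e^{-2\tau}<1$. So one choice of the vectors works for every $z$, and we fix it. Visits to $z$ are at least $\tau$ steps apart.

In either case, no trajectory earns more than $t\lambda^*$, and there are at least $2Q$ candidates for $z$. Fix the controller's random seed and run it with all rewards equal to zero. If this run does not read $z$, then the run on the MDP with hidden state $z$ is identical and earns nothing. This happens for at least half of the candidates. Averaging over $z$ and the seed proves the theorem. ∎

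For fixed $d$, Theorem 12 with $\xi=1/(4qC)$ earns more than $t\lambda^*/2$ on the family (a) after $O(k^{d+1}\log k)$ steps. The exponent of $k$ in the number of states read is therefore optimal to within one.

Taking $\tau$ of order $\log^2k$ in (b) shows that a controller with polynomially many reads must amplify $\epsilon$ by $\sqrt k$, up to logarithmic factors. We do not know the best exponent between $1/2$ and $3d/2-1$.

### E. On Computation

With $m$ retained states, $Z$ is a union of polytopes determined by $2md+2k$ hyperplanes. The extreme points of $\operatorname{conv}Z$ are among the at most $(2md+2k)^k$ vertices of this arrangement, and $r^\circ$ and $\bar r$ can be computed from them. The work is independent of $n$ and polynomial for fixed $k$, but it is not polynomial in $k$.

A general polynomial running time should not be expected. Unless $\mathrm{NP}=\mathrm{RP}$, none exists for finite-horizon deterministic MDPs with a constant number of actions and exactly linear optimal values [16].

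## IX. Conclusion

For a fixed action set, constraint reduction needs neither an idealized sampling distribution nor core states. For any features, $\tilde O(k^d)$ adaptively chosen states suffice for both prediction and control, with errors linear in the approximation error and in the horizon. The proof combines the inequalities of the ALP with the fact that one of them is nearly tight at each state. The reflected solution ensures that every violation makes progress on one of these two facts. It remains open whether the factor multiplying $\epsilon$ can be a polynomial in $k$ whose degree does not depend on $d$.
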